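# Resolution-independent sparsity for split logarithmic total variation: a guarantee for the anisotropic model and a counterexample for the isotropic model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iteratively reweighted ℓ₁ algorithms handle logarithmic total variation by replacing the image gradient with an auxiliary variable $d$ and adding a quadratic penalty. We ask whether $d$ is then sparse, uniformly in the number $N$ of pixels. The weights are scaled with the mesh, the grey range is bounded, and the back-projected data are bounded in the supremum norm and in total variation, as they are for a fixed Gaussian blur. For the anisotropic model, we prove that $C_\varepsilon\sqrt N$ entries of $d$ carry all but $\varepsilon\sqrt N$ of its ℓ₁ norm, with $C_\varepsilon$ independent of $N$. This holds at every global minimizer. It also holds at the output of a descent method that combines $O(\sqrt N)$ runs of the inertial algorithm GIRL1E with explicit moves, although it can fail at fixed points of GIRL1E. For the isotropic model with forward differences, the statement is false. For a class of smooth denoising data and all sufficiently small nonconvexity parameters, every global minimizer needs a number of entries proportional to $N$.

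**Keywords:** iteratively reweighted ℓ₁ algorithm; nonconvex total variation; quadratic splitting; sparsity; resolution independence

**Mathematics Subject Classification:** 90C26, 65K10, 94A08

## 1. Introduction

Concave penalties are used in image restoration to concentrate the image gradient on edges. The resulting problems are often solved by iteratively reweighted ℓ₁ (IRL1) methods [2–4], whose convergence to critical points is well understood. That theory does not say whether the computed point has the sparsity for which the penalty was chosen.

We study this question for the two deblurring models of Kang [1]. Let $G=(\mathbb Z/n\mathbb Z)^2$, $N=n^2$ and $h=1/n$. Let $\nabla=(\nabla_1,\nabla_2)$ denote forward differences, and put $K(t)=\rho^{-1}\log(1+\rho t)$. The anisotropic and isotropic models are

$$F_{\rm a}(u,d)=\frac{\lambda h^2}{2}\|Au-b\|_2^2+\frac\mu2\|\nabla u-d\|_2^2+h\sum_{x\in G}\big[K(|d_1(x)|)+K(|d_2(x)|)\big],\tag{1.1}$$

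$$F_{\rm iso}(u,d)=\frac{\lambda h^2}{2}\|Au-b\|_2^2+\frac\mu2\|\nabla u-d\|_2^2+h\sum_{x\in G}K(|d(x)|),\tag{1.2}$$

where $A$ is a blur, $b$ is the observation, and $\lambda,\mu,\rho>0$. After division by $h$, these are models (4.7) and (4.8) of [1] with weights $\lambda h$ and $\mu/h$. We keep $\lambda,\mu,\rho$ fixed as $n$ grows, so that all three terms have order one on a piecewise smooth image. An edge occupies about $\sqrt N$ pixels and contributes about $\sqrt N$ to $\|d\|_1$. A ramp contributes the same amount on about $N$ pixels. The question is which of the two the models produce.

Quadratic splitting is classical for convex total variation [5]. In [1], it makes the inertial algorithm GIRL1E applicable, with the expectation that the character of the original model is retained. Similar numerical behavior is reported there for both formulations.

For unsplit models, lower bounds on nonzero differences are known [6–8]. They rely on the negative curvature of the penalty dominating the quadratic terms. In (1.1), the coupling has curvature $\mu$, while the penalty has curvature of size at most $\rho h$. On fine grids, the energy is therefore strictly convex in $d$ for fixed $u$.

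The closest earlier work concerns cohesive fracture, where $\nabla u-d$ plays the role of an elastic strain and $d$ that of a crack opening. In one dimension, the inelastic strain of a local minimizer consists of jumps [9]; see also [10] for one-dimensional nonconvex total variation. Dal Maso and Garroni [11] conjectured the same for the isotropic continuum energy in higher dimensions, and excluded diffuse inelastic strain wherever the minimizer is $C^1$. The general case is described as out of reach in [12]. Our results concern the finite-dimensional models and assume no regularity of the solution.

The contributions are the following.

- For (1.1), under assumptions (A1)–(A2) below and with a bounded grey range, we bound the mass of the small entries of $d$ uniformly in $N$. The bound holds for every $\rho>0$, at every image of bounded energy that an explicit family of moves cannot improve (Theorem 3.1).
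- Global minimizers have this property, and an image with this property is found with $O(\sqrt N)$ runs of GIRL1E (Corollary 3.1). Criticality alone does not suffice (Proposition 4.1).
- For (1.2), with $A=I$, suitable smooth data and small $\rho$, no global minimizer is sparse (Theorem 4.1).

Several ingredients have precedents. Concentrating diffuse strain in a jump comes from [9,11], and averaging over translates of a coarse grid is used in [13]. The use of order-preserving, mass-preserving operations is in the spirit of [14]. The last step is Widman's hole-filling argument [15]. Forward differences are known to smear certain oblique edges [16]; Theorem 4.1 shows that this effect can cancel the nonconvexity.

Section 2 collects notation and scalar inequalities. Section 3 presents the algorithm and the sparsity theorem. Section 4 contains the counterexamples, and Section 5 concludes. The final iteration in the proof of Theorem 3.1 is given in the Appendix.

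## 2. Mathematical preliminaries

We write $x=(y,z)\in G$ and denote the unit steps by $e_1,e_2$. For $v:G\to\mathbb R$ and $Z\subset G$, let

$$\langle v\rangle=h^2\sum_xv(x),\qquad |Z|=\langle\mathbf 1_Z\rangle,\qquad \mathrm{TV}(v)=h\sum_{i,x}|\nabla_iv(x)|.$$

Then

$$\langle|v(\cdot+je_i)-v|\rangle\le jh\,\mathrm{TV}(v).\tag{2.1}$$

The function $K$ is increasing and subadditive. The function $k(t):=t-K(t)$ is convex and superadditive, and

$$0\le k'(t)\le\min\{1,\rho t\},\qquad c\min\{t,t^2\}\le k(t)\le\tfrac\rho2t^2.\tag{2.2}$$

For $s>0$, the Huber function is

$$H_s(t)=\min_d\Big\{\frac{(t-d)^2}{2s}+|d|\Big\}=\max_{|\sigma|\le1}\Big\{\sigma t-\frac{s\sigma^2}2\Big\}.\tag{2.3}$$

Put $\tau=h/\mu$ and $H=H_\tau$. Since $H$ is convex and $H'$ is $\tau^{-1}$-Lipschitz, $H'$ is co-coercive. The equivalent inequality in [17, Theorem 2.1.5] gives, for $a\in[0,1]$,

$$H(\alpha+a(\beta-\alpha))+H(\beta-a(\beta-\alpha))\le H(\alpha)+H(\beta)-a(1-a)\tau|H'(\beta)-H'(\alpha)|^2.\tag{2.4}$$

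Throughout, we assume $n\ge\max\{2,2\rho/\mu\}$, so that $\rho\tau\le1/2$. Define

$$f(t)=\min_d\Big\{\frac{(t-d)^2}{2\tau}+K(|d|)\Big\}.$$

**Lemma 2.1.** *The minimizer $d(t)$ is unique and satisfies $|d(t)|\le|t|$ and $|t-d(t)|\le\tau$. Moreover, $f=H-\kappa$, where $\kappa$ is convex, vanishes on $[-\tau,\tau]$, and satisfies $|\kappa'(t)|\le\rho|d(t)|$. Finally,*

$$f(t+t')\le f(t)+K(|t'|)\le f(t)+|t'|.\tag{2.5}$$

*Proof.* The minimized function is strictly convex because $\rho\tau<1$. If $|t|\le\tau$, then $d(t)=0$. Otherwise, $d(t)$ has the sign of $t$ and solves $|t|=|d|+\tau K'(|d|)$, so $|d(t)|$ increases with $|t|$. Since $f'(t)=(t-d(t))/\tau$, we obtain $\kappa'(t)=\operatorname{sign}(t)\,k'(|d(t)|)$, which is nondecreasing. For (2.5), use the competitor $d(t)+t'$ and subadditivity. □

Let $Q(u)=\frac\lambda2\langle(Au-b)^2\rangle$. Eliminating $d$ from (1.1) gives

$$F(u):=\min_dF_{\rm a}(u,d)=Q(u)+h\sum_{i,x}f(\nabla_iu(x)).$$

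The minimizer $d[u]$ has entries $d_i(x)=d(\nabla_iu(x))$. The scaled mass of its small entries is

$$M(\delta)=h\sum_{i,x}|d_i(x)|\,\mathbf 1\{|d_i(x)|\le\delta\}.$$

Fix $\Gamma>0$. We make the following assumptions on the data.

- **(A1)** $A$ is a periodic convolution with a nonnegative kernel of sum one.
- **(A2)** $Q(0)\le\Gamma$, $\|A^\top b\|_\infty\le\Gamma$ and $\mathrm{TV}(A^\top b)\le\Gamma$.

For a Gaussian blur whose width is a fixed fraction of the image, (A2) holds uniformly in $n$ whenever $\langle b^2\rangle$ is bounded. In particular, noise is allowed. For any other blur satisfying (A1), it suffices that $\|b\|_\infty$ and $\mathrm{TV}(b)$ are bounded.

We call $u$ *admissible* if $\|u\|_\infty\le\Gamma$ and $F(u)\le\Gamma$. Outside Section 4, positive constants $c,C,c_0,\dots$ depend only on $\lambda,\mu,\rho,\Gamma$. Concavity gives $K(t)\ge c_0t$ on $[0,2\Gamma]$. Hence an admissible $u$ satisfies, with $g=\lambda A^\top(Au-b)$,

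$$h\|d[u]\|_1+\mathrm{TV}(u)+\|g\|_\infty+\mathrm{TV}(g)\le C,\tag{2.6}$$

$$Q(v)-Q(u)\le\langle g\,(v-u)\rangle+\tfrac\lambda2\langle(v-u)^2\rangle.\tag{2.7}$$

## 3. Proposed algorithm

We supplement GIRL1E with two kinds of moves. They are described in the vertical direction, and the horizontal versions are obtained by exchanging the coordinates.

Let $1\le L\le n/2$ be an integer, and set

$$r=Lh,\qquad s=L\tau,\qquad m=\lfloor n/L\rfloor,\qquad \nu=mL/n\in[\tfrac12,1].$$

The *window* $(y,a)$ is the column segment from $(y,a)$ to $(y,a+L)$. Its increment is $\Delta(y,a)=u(y,a+L)-u(y,a)$. Given an offset $o\in\mathbb Z/n\mathbb Z$, a move changes the interior pixels of all windows with $a\in\{o,o+L,\dots,o+(m-1)L\}$ and leaves the other pixels fixed.

**Coarsening moves.** Let $\bar\Delta$ be the projection of $\Delta$ onto $[-s,s]$. For $1\le j<L$, define two images by

$$v^-(y,a+j)=u(y,a)+\tfrac jL\bar\Delta,\qquad v^+(y,a+L-j)=u(y,a+L)-\tfrac jL\bar\Delta.\tag{3.1}$$

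**Merging moves.** Given $w>0$ and $\chi:G\to[0,\frac12]$, put

$$E_j(x)=u(x+je_2)-u(x)-j\tau,\qquad \psi_j=\min\{(E_j)_+,w\},$$

$$\chi_j(x)=\min_{0\le l\le j}\chi(x+le_2),\qquad \varphi_j=\chi_j\psi_j.$$

For $1\le j<L$, define

$$\begin{aligned}v^-(y,a+j)&=u(y,a+j)-\varphi_j(y,a),\\ v^+(y,a+L-j)&=u(y,a+L-j)+\varphi_j(y,a+L-j).\end{aligned}\tag{3.2}$$

These moves collect part of the excess increment of a window at one of its ends. Applying them to $-u$ and changing the sign of the result gives the moves for negative increments.

We use two weights $\chi$. The first is the constant $1/2$. The second avoids regions of large variation. Let $\ell=\lceil r^{1/8}n\rceil$ and $R=\ell h$, so that $r^{1/8}\le R\le2r^{1/8}$, and set

$$V(x)=\frac1\ell\sum_{|x'-x|_\infty\le\ell}\ \sum_i|\nabla_iu(x')|,\qquad \mathcal B=\{V>R^{2/3}\},$$

$$\chi^*(x)=\tfrac12\min\big\{1,\ (\operatorname{dist}_\infty(x,\mathcal B)-1)_+/\ell\big\}.$$

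Let $\mathcal M(u)$ consist of all the resulting images, for both directions, all $L$ and $o$, both weights, and all dyadic $w\in[h,1]$. It has $O(N\log N)$ elements. Each new pixel value lies between two old ones, so the moves preserve the grey range. We call $u$ *stable* if

$$F(v)\ge F(u)-h\qquad\text{for all }v\in\mathcal M(u).\tag{3.3}$$

Let $\mathcal C$ be the set of images with values in a fixed closed subinterval of $[-\Gamma,\Gamma]$ containing $0$. Its indicator function can be included in the convex term of GIRL1E.

---

**Algorithm 1.** GIRL1E with coarsening and merging

**Require:** $u\in\mathcal C$ with $F(u)\le\Gamma$, for example $u=0$.

1. Run GIRL1E for (1.1) over $\mathcal C$, starting from $(u,d[u])$ with zero momentum. Stop at any iterate, or take the limit, and call the resulting image $u$.
2. Find $v$ minimizing $F$ over $\mathcal M(u)$.
3. If $F(v)<F(u)-h$, set $u\leftarrow v$ and go to step 1. Otherwise, return $(u,d[u])$.

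---

In Lemmas 3.1–3.4, (A1)–(A2) hold and $u$ is admissible and stable. The symbol $\mathbb E$ denotes the average over the offset and over the two images $v^\pm$. Each window is selected with probability $m/n$, and stability gives $\mathbb EF(v)-F(u)\ge-h$.

For a window, let $t_0,\dots,t_{L-1}$ be its vertical differences, and define

$$P=\sum_l|d(t_l)|,\qquad P_\delta=\sum_l|d(t_l)|\,\mathbf 1\{|d(t_l)|\le\delta\},$$

$$T=(|\Delta|-s)_+,\qquad X=\sum_lf(t_l)-H_s(\Delta)+k(T).$$

These are functions of $(y,a)\in G$. By Lemma 2.1 and (2.6), $T\le P$ and $\langle P\rangle\le Cr$.

The first lemma shows that small entries cannot accumulate in few windows, and that $P$ is usually close to $T$.

**Lemma 3.1.** *For $1\le L\le n/2$ and $0<\delta\le r$,*

$$\langle X_+\rangle+\langle k(P_\delta)\rangle+\big\langle H_s(P-T)\,\mathbf 1\{\rho P\le\tfrac12\}\big\rangle\le Cr^2.\tag{3.4}$$

*Proof.* We first bound $\langle X\rangle$ using (3.1). After the move, a selected window has $L-1$ vertical differences equal to $\bar\Delta/L$ and one equal to $\bar\Delta/L+\Delta-\bar\Delta$. By (2.5), the sum of their $f$-values is at most

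$$\frac{\bar\Delta^2}{2s}+K(T)=H_s(\Delta)-k(T).$$

Thus the expected change of the vertical energy is at most $-h\frac mn\sum_xX=-\frac\nu r\langle X\rangle$.

For the horizontal energy, let $\alpha=\nabla_1u(y,a)$ and $\beta=\nabla_1u(y,a+L)$. The two rows in (3.1) have horizontal differences $\alpha+\xi$ and $\beta-\xi$, where $\xi=\frac jL\nabla_1\bar\Delta$. The number $\xi$ lies between $0$ and $\beta-\alpha$, and $|\xi|\le2s$. By (2.4) and the convexity of $\kappa$,

$$f(\alpha+\xi)+f(\beta-\xi)\le f(\alpha)+f(\beta)+2\rho s\big(|d(\alpha)|+|d(\beta)|\big).$$

When summed over all $(y,a)$, the terms $f(\alpha)+f(\beta)$ give the same total as the two replaced rows. Hence the expected horizontal change is at most $Cr$.

Finally, $|v-u|\le2\sum_l|t_l|$ in each selected window, so $\langle|v-u|\rangle\le Cr$. By (2.7), $Q$ increases by at most $Cr$. Stability now yields $\langle X\rangle\le Cr^2$.

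We next bound $X$ from below. Let $D=\sum_ld(t_l)$ and $Y=P-T$. We claim that

$$\frac{(\Delta-D)^2}{2s}+P-H_s(\Delta)\ge H_s(Y).\tag{3.5}$$

By symmetry, assume $\Delta\ge0$, and put $\sigma=\bar\Delta/s\in[0,1]$. The left side equals $P-\sigma D+(T-D)^2/(2s)$. If $D<0$, this is at least $P\ge H_s(Y)$. If $D\ge0$, it is at least $(P-D)+(D-T)^2/(2s)$, and (2.3) proves the claim.

The Cauchy–Schwarz inequality gives $\sum_l(t_l-d(t_l))^2/(2\tau)\ge(\Delta-D)^2/(2s)$. Together with (3.5), this yields

$$X\ge H_s(Y)-\big[k(P)-k(T)\big]+\Big[k(P)-\sum_lk(|d(t_l)|)\Big].$$

If $\rho P\le1/2$, then (2.2) and (2.3) with $\sigma=2\rho P$ give

$$k(P)-k(T)\le\rho PY\le\tfrac12H_s(Y)+\rho sP.$$

If $\rho P>1/2$, then $k(P)-k(T)\le Y\le H_s(Y)+s/2\le H_s(Y)+\rho sP$. By superadditivity, the last bracket is nonnegative and is at least $k(P_\delta)-\rho\delta P/2$. Therefore,

$$X+\rho sP\ge\tfrac12H_s(Y)\,\mathbf 1\{\rho P\le\tfrac12\}+\big(k(P_\delta)-\tfrac12\rho\delta P\big)_+\ge0.$$

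Averaging and using $\langle P\rangle\le Cr$ proves (3.4). □

We now show that $\chi^*$ discards few windows but avoids almost all the mass of the large entries.

**Lemma 3.2.** *There is $r_0>0$ such that, for $r\le r_0$,*

$$|\{\chi_L^*\ne\tfrac12\}|\le CR^{1/3},\qquad h\sum_i\sum_{x\notin\mathcal B}|d_i(x)|\,\mathbf 1\{|d_i(x)|>R^{1/2}\}\le CR.\tag{3.6}$$

*Proof.* If $\chi_L^*(x)\ne1/2$, then $x$ is within distance $\ell+L\le2\ell$ of $\mathcal B$. Hence the sum defining $V(x)$ exceeds $R^{2/3}$ when it is extended to the square of radius $3\ell$. The extended sum has mean at most $49R\,\mathrm{TV}(u)$, so Markov's inequality gives the first estimate.

For the second, suppose that $x=(y,z)\notin\mathcal B$ and $|d_2(x)|>R^{1/2}$. Consider the windows of length $\ell$ containing this entry, namely $(y,a)$ with $z-\ell<a\le z$. For $y\le y'<y+\ell$, join the endpoints of such a window by a path along row $a$, column $y'$ and row $a+\ell$. Averaging the variation of $u$ along these paths over $a$ and $y'$ gives

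$$\frac1\ell\sum_a|\Delta(y,a)|\le V(x)\le R^{2/3}.$$

At least half of these windows therefore satisfy $|\Delta|\le2R^{2/3}$. Since $P>R^{1/2}$, each of them has

$$X\ge c_0P-|\Delta|\ge\tfrac12c_0P$$

when $R$ is small. Summing over all such entries shows that their scaled mass is at most $4\langle X_+\rangle/(c_0R)$. Lemma 3.1 with $L=\ell$ bounds this by $CR$. The entries $d_1$ are treated with horizontal windows. □

The next lemma is the main estimate. Its right side involves only entries of intermediate size, through

$$\Theta(\delta):=M(\delta^{1/40})-M(\delta).$$

**Lemma 3.3.** *There is $\delta_0>0$ such that the following holds. If $h\le\delta\le\delta_0$ and $L=\lceil\delta^{1/2}n\rceil$, then every dyadic $w\in[r^{3/2},r^{1/2}]$ satisfies*

$$\frac wr\,\big|\{T\ge w,\ \chi_L^*=\tfrac12\}\big|\le C\big(\Theta(\delta)+r^{1/8}\big).\tag{3.7}$$

*Proof.* We have $h\le\delta\le r^2\le4\delta$. For small $\delta_0$, we also have $r\le r_0$ and $R^{1/2}\le\delta^{1/40}$. We estimate the effect of (3.2) for either weight $\chi$.

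(1) *Vertical differences.* Consider $v^-$ in one selected window, and omit the argument $(y,a)$. By (2.5), the sum of the new $f$-values is at most

$$\sum_{j=0}^{L-1}f(t_j-\varphi_{j+1}+\varphi_j)+K(\varphi_L).$$

Write $\varphi_{j+1}-\varphi_j=\xi_j-\eta_j$, where

$$\xi_j=\chi_{j+1}(\psi_{j+1}-\psi_j),\qquad \eta_j=(\chi_j-\chi_{j+1})\psi_j.$$

The definition of $\chi_j$ as a minimum ensures that $\eta_j\ge0$. Also, $\xi_j=\gamma_j(t_j-\tau)$ for some $\gamma_j\in[0,1/2]$. Since $H$ is convex and $H'(\tau)=1$,

$$H(t_j-\xi_j)\le H(t_j)-\gamma_j\big(H(t_j)-H(\tau)\big)\le H(t_j)-\xi_j.$$

Using Lemma 2.1, we obtain

$$f(t_j-\xi_j+\eta_j)\le f(t_j)-(\xi_j-\eta_j)+\rho|d(t_j)||\xi_j|.$$

The terms $\xi_j-\eta_j$ sum to $\varphi_L$. Thus the change in the window is at most

$$-k(\varphi_L)+\rho\sum_j|d(t_j)||\xi_j|.$$

Here $|\xi_j|\le\min\{w,|d(t_j)|+2\tau\}$, and $\xi_j=0$ unless $\chi>0$ at both ends of the $j$th edge. The reflection $(z,u)\mapsto(-z,-u)$ gives the same estimate for $v^+$.

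(2) *Horizontal differences.* Fix $x=(y,z)$ and $1\le j<L$, and let $\alpha=\nabla_1u(x)$ and $\beta=\nabla_1u(x+je_2)$. Row $z$ receives $\varphi_j(\cdot,z)$ with probability $m/(2n)$. Row $z+j$ loses the same function with the same probability. Hence the expected horizontal change is

$$\frac{\nu h}{2L}\sum_{j=1}^{L-1}\sum_x\big[f(\alpha+\nabla_1\varphi_j)+f(\beta-\nabla_1\varphi_j)-f(\alpha)-f(\beta)\big].$$

Let $Z_j=\{x:E_j(x)>0,\ E_j(x+e_1)>0\}$ and $\omega_j=|H'(\beta)-H'(\alpha)|$. Neither depends on $w$ or $\chi$.

In the discrete product rule for $\nabla_1(\chi_j\psi_j)$, evaluate $\psi_j$ at the endpoint where it is smaller and $\chi_j$ at the other endpoint. Since $\nabla_1E_j=\beta-\alpha$ and $|\nabla_1\chi_j|\le h/R$, this gives

$$\nabla_1\varphi_j=a_j(\beta-\alpha)+\eta,\qquad 0\le a_j\le\tfrac12,\qquad|\eta|\le\frac{wh}R\mathbf 1_{Z_j}.$$

By (2.4) and the monotonicity and Lipschitz continuity of $H'$, the part of the bracket involving $H$ is at most

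$$-a_j(1-a_j)\tau\omega_j^2+|\eta|\omega_j+\eta^2/\tau.$$

The part involving $\kappa$ is at most $\rho(|d(\alpha)|+|d(\beta)|)\,|\nabla_1\varphi_j|$.

(3) *The data term.* The same pairing and (2.1) give

$$\mathbb E\langle g\,(v-u)\rangle=\frac\nu{2L}\sum_{j=1}^{L-1}\big\langle(g-g(\cdot+je_2))\varphi_j\big\rangle\le Cwr.$$

Moreover, $|v-u|\le w$. Combining (1)–(3) with stability yields

$$\frac{\langle k(\varphi_L)\rangle}r+\frac1L\sum_j\langle a_j\omega_j^2\rangle\le C\Big[\mathcal E+h+wr+w^2+\frac w{RL}\sum_j\langle\omega_j\mathbf 1_{Z_j}\rangle+\frac{w^2}{R^2}\Big],\tag{3.8}$$

where

$$\mathcal E=h\sum_{\chi(x)>0}|d_2(x)|\min\{w,|d_2(x)|+2\tau\}+\frac hL\sum_{j,x}\big(|d(\alpha)|+|d(\beta)|\big)|\nabla_1\varphi_j|.$$

If $\chi$ is constant, then $\eta=0$ and the terms containing $R$ are absent.

(4) *The constant weight.* Apply (3.8) with $\chi=1/2$ and a dyadic level $w_0\in[\sqrt r/2,\sqrt r]$. By (2.6), $\mathcal E\le Cw_0$. If $x\in Z_j$ and $E_j\le w_0$ at both $x$ and $x+e_1$, we may take $a_j=1/2$. By (2.1), the remaining points of $Z_j$ have proportion at most $Cr/w_0$. Since $\omega_j\le2$, it follows that

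$$\frac1L\sum_j\langle\omega_j^2\mathbf 1_{Z_j}\rangle\le Cr^{1/2},\qquad\text{and hence}\qquad\frac1L\sum_j\langle\omega_j\mathbf 1_{Z_j}\rangle\le Cr^{1/4}.\tag{3.9}$$

(5) *The weight $\chi^*$.* Every entry occurring in a nonzero term of $\mathcal E$ is now based outside $\mathcal B$, because $\chi^*$ vanishes on $\mathcal B$ and its neighbors. Since $w\le R$,

$$|\nabla_1\varphi_j|\le\min\big\{w,\ |d(\alpha)|+|d(\beta)|+2\tau+h\big\}.$$

The terms in which all entries are at most $\delta$ therefore contribute at most $C\delta$. Every other summand is at most $2w$ times its largest entry. By Lemma 3.2,

$$\mathcal E\le C\delta+Cw\big(\Theta(\delta)+R\big).$$

Insert this estimate and (3.9) into (3.8). For $r^{3/2}\le w\le r^{1/2}$, we obtain

$$\langle k(\varphi_L)\rangle\le Crw\big(\Theta(\delta)+r^{1/8}\big).$$

If $\Delta-s\ge w$ and $\chi_L^*=1/2$, then $k(\varphi_L)=k(w/2)\ge cw^2$. This proves (3.7) for windows with positive increment. The moves for $-u$ treat the others. □

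Lemmas 3.1–3.3 allow us to compare small entries with intermediate ones.

**Lemma 3.4.** *After decreasing $\delta_0$, there is $C_1>0$ such that*

$$M(\delta)\le C_1\varepsilon+C_1\log(1/\varepsilon)\big[M(\delta^{1/40})-M(\delta)\big]\tag{3.10}$$

*whenever $h\le\delta\le\delta_0$ and $\delta^{1/100}\le\varepsilon\le1/2$.*

*Proof.* Take $L$ as in Lemma 3.3. For small $\delta_0$, we have $\varepsilon\ge r^{1/48}$. Put $p=P_\delta/r$, so that $\langle p\rangle$ is the vertical part of $M(\delta)$. By (2.2) and (3.4), $\langle p\min\{p,1/r\}\rangle\le C$. Hence

$$\langle p\,\mathbf 1\{p>1/\varepsilon\}\rangle\le C\varepsilon.$$

Let

$$\mathcal G=\{\chi_L^*=\tfrac12,\ \rho P\le\tfrac12,\ P-T\le r^{5/4}\}.$$

We have $|\{\rho P>1/2\}|\le Cr$, and $H_s(r^{5/4})=\mu r^{3/2}/2$ for small $r$. Thus (3.4) and (3.6) give

$$|G\setminus\mathcal G|\le C(R^{1/3}+r+r^{1/2})\le Cr^{1/24}\le C\varepsilon^2.$$

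Let $\theta\in[\varepsilon,1/\varepsilon]$. On $\mathcal G$, the inequality $p>\theta$ implies $T\ge\theta r-r^{5/4}\ge\theta r/2$. Lemma 3.3, with a dyadic $w\in(\theta r/4,\theta r/2]$, yields

$$|\{p>\theta\}|\le C\varepsilon^2+\frac C\theta\big(\Theta(\delta)+r^{1/8}\big).$$

Consequently,

$$\langle p\rangle\le\varepsilon+\int_\varepsilon^{1/\varepsilon}|\{p>\theta\}|\,d\theta+C\varepsilon\le C\varepsilon+C\Theta(\delta)\log(1/\varepsilon).$$

Adding the horizontal estimate proves (3.10). □

**Theorem 3.1.** *Assume (A1)–(A2), and let $n\ge\max\{2,2\rho/\mu\}$. There are $c,C>0$, depending only on $\lambda,\mu,\rho,\Gamma$, such that every admissible stable image satisfies*

$$M(\delta)\le C\exp\Big(-c\sqrt{\log\log(1/\delta)}\Big),\qquad h\le\delta\le\tfrac13.\tag{3.11}$$

*In particular, for every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon,\lambda,\mu,\rho,\Gamma$, with the following property. Keeping at most $C_\varepsilon\sqrt N$ entries of $d[u]$ and setting the others to zero gives a field $\tilde d$ with*

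$$\|d[u]-\tilde d\|_1\le\varepsilon\sqrt N.\tag{3.12}$$

The proof iterates (3.10) and is given in the Appendix. Each entry is at most $2\Gamma$ in absolute value, so the order $\sqrt N$ cannot be reduced whenever $\|d[u]\|_1\ge2\varepsilon\sqrt N$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, (3.11) and (3.12) hold at every global minimizer of (1.1) over $u\in\mathcal C$. They also hold at the output of Algorithm 1, which stops after at most $1+\Gamma\sqrt N$ runs of GIRL1E.*

*Proof.* A global minimizer has $d=d[u]$ and $F(u)\le F(0)\le\Gamma$. It is stable because $\mathcal M(u)\subset\mathcal C$.

By [1, Lemma 3.1 and its proof], the objective values of GIRL1E started with zero momentum never exceed the initial value. Thus step 1 does not increase $F$. Each accepted move decreases $F$ by more than $h$, and $0\le F\le\Gamma$ throughout. Hence at most $\Gamma/h$ moves are accepted. The returned image is admissible and satisfies (3.3). □

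If GIRL1E is run to its limit, the output is also a critical point by [1, Theorem 3.1]. Indeed, strict convexity in $d$ forces $d=d[u]$ at every critical point.

## 4. Counterexamples

In this section, $A=I$. Constants may depend on $\lambda$, $\mu$ and the chosen smooth functions, but not on $n$. Fix smooth $1$-periodic functions $S$ and $\vartheta$ such that

$$|S|\le1,\quad\vartheta\ge0,\quad\vartheta\not\equiv0,\quad\vartheta(1-|S|)=0,\quad S(t+\tfrac12)=-S(t),\quad\vartheta(t+\tfrac12)=\vartheta(t).$$

### 4.1. Critical points of the anisotropic model

Stability cannot be replaced by criticality in Theorem 3.1.

**Proposition 4.1.** *Fix $\lambda,\mu,\rho>0$. There is $\Gamma$ such that, for every large even $n$, there are data satisfying (A2) and a fixed point $(u,d)$ of GIRL1E for (1.1) with $u$ admissible and*

$$\|d\|_\infty\le Ch,\qquad \|d\|_1\ge c\sqrt N.$$

*Proof.* Put $d_2=0$ and

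$$d_1(y,z)=h\,\vartheta(yh)S(yh),\qquad \sigma(y,z)=S(yh)\,K'(h\vartheta(yh)).$$

Both functions sum to zero in $y$. Hence there is an image $u$, independent of $z$, with $u(0,z)=0$ and $\nabla_1u=d_1+\tau\sigma$. Let $b=u+(\lambda h)^{-1}\nabla_1^\top\sigma$.

The choice of $b$ makes the derivative of (1.1) in $u$ vanish. Moreover, $\sigma=\operatorname{sign}(d_1)K'(|d_1|)$ where $d_1\ne0$, and $|\sigma|\le1$ elsewhere. Thus $(u,d)$ is critical. It solves the strongly convex subproblem of GIRL1E started there, so it is a fixed point.

The function $\sigma$ samples a function with uniformly bounded $C^2$ norm. This gives (A2) and admissibility for a suitable $\Gamma$. Finally, $h\|d\|_1\to\int_0^1\vartheta>0$. □

With $K(t)=t$, the same construction gives a global minimizer of the convex model. The sparsity in Theorem 3.1 is therefore due to nonconvexity.

### 4.2. Global minimizers of the isotropic model

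Let $U$, $\theta$ and $\sigma=(\sigma_1,\sigma_2)$ be smooth on the unit torus, and write $DU$ for the gradient of $U$. Assume that

$$|\sigma|\le1,\quad\theta\ge0,\quad\theta\not\equiv0,\quad\theta(1-|\sigma|)=0,\quad DU=(\mu^{-1}+\theta)\sigma,\tag{4.1}$$

$$\sigma_1\sigma_2<0\quad\text{wherever }|\sigma|=1.\tag{4.2}$$

One example is the oblique ramp with $\sigma=S(x_1-x_2)(1,-1)/\sqrt2$ and $\theta=\vartheta(x_1-x_2)$. We identify smooth functions with their samples on the grid.

**Theorem 4.1.** *Assume (4.1)–(4.2), and let $A=I$ and $b=U-\lambda^{-1}\operatorname{div}\sigma$. There are $\rho_0,n_0,c,C>0$ such that, for $0<\rho\le\rho_0$ and $n\ge n_0$, every global minimizer of (1.2) satisfies*

$$\langle(u-U)^2\rangle\le Ch,\qquad\sum_x|d(x)|^2\le C.\tag{4.3}$$

*Moreover, every set $Z$ of at most $cN$ pixels satisfies*

$$\sum_{x\notin Z}|d(x)|\ge\frac{\sqrt N}2\int\theta.\tag{4.4}$$

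*Proof.* All constants below are independent of $\rho\le1$. At a minimizer, $d$ is a nonnegative multiple of $\nabla u$ with length $d(|\nabla u|)$. The regularizer then equals $h\sum f(|\nabla u|)$, and truncation shows that $\min b\le u\le\max b$. Put

$$\zeta=u-U,\qquad\xi=\nabla u-d-\tau\sigma.$$

Then $|\zeta|+|d|\le C$ and $|\nabla\zeta-d|\le Ch$. Define the nonnegative quantities

$$B=\frac\lambda2\langle\zeta^2\rangle+\frac\mu2\sum|\xi|^2+h\sum(|d|-\sigma\cdot d),\qquad J=h\sum|\nabla\zeta|^2.$$

(1) *Energy comparison.* We have $\nabla^\top\sigma=-h\operatorname{div}\sigma+O(h^2)$ and $\lambda(U-b)=\operatorname{div}\sigma$. Expanding the squares and summing by parts gives

$$F_{\rm iso}(u,d)=c_h+B-h\sum k(|d|)+O(h),$$

where $c_h$ does not depend on $(u,d)$. The same expansion holds for the competitor $(U,h\theta\sigma)$, for which $B=O(h^2)$. By minimality and (2.2),

$$B\le\tfrac\rho2h\sum|d|^2+Ch\le\rho J+Ch.\tag{4.5}$$

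(2) *The transverse difference.* Write $\sigma\times q=\sigma_1q_2-\sigma_2q_1$. By (4.1),

$$\sigma\times\nabla\zeta=\sigma\times d+\sigma\times\xi+O(h^2).$$

Also, $(\sigma\times d)^2\le|d|^2-(\sigma\cdot d)^2\le2|d|(|d|-\sigma\cdot d)$. Hence

$$h\sum\frac{(\sigma\times\nabla\zeta)^2}{|d|+h}\le C(B+h).\tag{4.6}$$

(3) *A weighted bound.* Splitting $|d|=(|d|-\sigma\cdot d)+\sigma\cdot d$, we obtain

$$h\sum\zeta^2(|d|+h)\le CB+h\sum\zeta^2\,\sigma\cdot\nabla\zeta.$$

Since $\zeta$ is bounded, $\zeta^2\nabla_i\zeta=\frac13\nabla_i(\zeta^3)+O(|\nabla_i\zeta|^2)$. Summation by parts gives $|h\sum\sigma\cdot\nabla(\zeta^3)|\le C\langle\zeta^2\rangle$. Therefore,

$$h\sum\zeta^2(|d|+h)\le C(B+J).\tag{4.7}$$

(4) *The effect of forward differences.* Let $a_1=-\sigma_1\sigma_2$ and $a_2=\sigma_1^2$, so that $\sum_ia_i\nabla_i\zeta=\sigma_1(\sigma\times\nabla\zeta)$. Multiply the identity

$$(\nabla_i\zeta)^2=\nabla_i(\zeta^2)-2\zeta\nabla_i\zeta$$

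by $ha_i$ and sum by parts. This gives

$$h\sum_{i,x}a_i(\nabla_i\zeta)^2\le CB+2h\sum|\zeta|\,|\sigma\times\nabla\zeta|.$$

By (4.2) and compactness, $a_i+C(1-|\sigma|)\ge c>0$ for $i=1,2$. Furthermore,

$$h\sum(1-|\sigma|)|\nabla\zeta|^2\le Ch\sum(1-|\sigma|)|d|+Ch\le C(B+h).$$

The Cauchy–Schwarz inequality, (4.6) and (4.7) now yield

$$J\le C(B+h)+C(B+h)^{1/2}(B+J)^{1/2}.$$

Thus $J\le C(B+h)$. For small $\rho_0$, (4.5) implies $B+J\le Ch$, which proves (4.3).

(5) *The mass of $d$.* Since $d=\nabla U+\nabla\zeta-\tau\sigma-\xi$, summation by parts and $B\le Ch$ give

$$h\sum|d|\ge h\sum\sigma\cdot d=\int\theta+O(\sqrt h).$$

On the other hand, (4.3) gives $h\sum_{x\in Z}|d(x)|\le C(\#Z/N)^{1/2}$. Taking $c$ small and $n_0$ large proves (4.4). □

These data satisfy (A1)–(A2) for a suitable $\Gamma$, and truncation also bounds the minimizers of (1.1). Hence, for the same data and parameters, all minimizers of (1.1) satisfy (3.12), while all minimizers of (1.2) satisfy (4.4).

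## 5. Conclusions

With mesh-scaled weights, a bounded grey range and assumptions (A1)–(A2), the split anisotropic model concentrates its auxiliary gradient on $O(\sqrt N)$ entries, up to an arbitrarily small scaled ℓ₁ error. Global minimization is not needed for this, since GIRL1E reaches such a point when supplemented by coarsening and merging moves. The guarantee does not extend to all critical points, and it can fail for global minimizers of the forward-difference isotropic model.

The modulus in (3.11) decays slowly, and we do not know whether a power of $\delta$ can replace it. The theorem does not bound the exact support of $d$, and Algorithm 1 has not been tested numerically. Finding an isotropic discretization with the same guarantee remains open.

## Appendix: Proof of Theorem 3.1

*Proof.* By (2.6), $M$ is bounded, so it suffices to prove (3.11) for small $\delta$. Set

$$t=\log\log(1/\delta),\qquad\varepsilon_0=e^{-\sqrt t},\qquad j_*=\Big\lfloor\frac t{2\log40}\Big\rfloor,\qquad\delta^{(j)}=\delta^{40^{-j}}.$$

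For $0\le j\le j_*$, we have $h\le\delta^{(j)}\le\exp(-e^{t/2})$. When $t$ is large, Lemma 3.4 therefore applies to each pair $(\delta^{(j)},\varepsilon_0)$. With $\Lambda=C_1\sqrt t$, it can be rearranged as

$$M(\delta^{(j)})-C_1\varepsilon_0\le\frac\Lambda{1+\Lambda}\big(M(\delta^{(j+1)})-C_1\varepsilon_0\big).$$

After $j_*$ steps,

$$M(\delta)\le C_1e^{-\sqrt t}+C\exp\Big(-\frac{j_*}{1+C_1\sqrt t}\Big)\le Ce^{-c\sqrt t},$$

which is (3.11).

Given $\varepsilon>0$, choose $\delta\le1/3$, independently of $n$, so that the right side of (3.11) is at most $\varepsilon$. If $h\le\delta$, keep the entries of absolute value greater than $\delta$. By (2.6), there are at most $C\sqrt N/\delta$ of them, and the discarded entries have ℓ₁ norm $M(\delta)\sqrt N\le\varepsilon\sqrt N$. If $h>\delta$, keep all $2N\le2\sqrt N/\delta$ entries. This proves (3.12). □
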